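\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\mH}{\mathcal H}
\newcommand{\mF}{\mathcal F}
\newcommand{\pa}{\partial}
\newcommand{\f}{\varphi}
\newcommand{\ep}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Exact Controllability for the Wave Equation on Graphs with Cycles:\\ Sharp Time and Number of Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} The wave equation on the lasso graph, with one boundary control and one interior control, is shown to be exactly controllable if and only if the time exceeds the length of the graph. We then consider any compact connected graph of length $L$, with Kirchhoff--Neumann conditions and a real integrable potential. One can choose $m$ scalar controls, each acting at finitely many points, that give exact controllability in time $T$ if and only if $m\geq m_0$ and $mT>2L$. The threshold $m_0$ is at most $\beta+p-1$, where $\beta$ is the number of independent cycles and $p$ is the number of leaves of the tree of bridges ($p=2$ if there is no bridge). Equality holds if $p=2$ or if the edge lengths are rationally independent.

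\section{Introduction}

Two basic questions about a vibrating network are how many controls it needs and how long they must act. For trees, boundary controls at all but one of the boundary vertices suffice; see \cite{DZ}, \cite{AZ1} and references therein. Once the graph has a cycle, boundary controls no longer give exact controllability \cite[Ch.~VII]{AI}, and interior controls must be added.

Avdonin, Edward and Zhao \cite{AEZ} studied the equation
$$u_{tt}-u_{xx}+q(x)u=0$$
on the lasso, a ring of length $2a$ with an attached edge of length $l$. Their main theorem gives exact controllability with two controls for $T\geq 2(a+l)$. Delta-prime vertex conditions were treated in \cite{AEL}. For general graphs, Avdonin and Zhao \cite{AZ2} placed controls according to an acyclic orientation, and Avdonin and Edward \cite{AE} extended this scheme to less regular controls. There the number of controls and the control time come from the orientation and from a decomposition into paths. Controls distributed over an open set are the subject of \cite{ADJL}, where the time obtained is in general not optimal. For first order hyperbolic systems with a prescribed control operator, see \cite{CN}, \cite{HO} for optimal times and \cite{CFMS} for frequency domain criteria.

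In this paper we find the exact set of control times for the system of \cite{AEZ}. We then find, on every compact connected graph, the best time that a given number of controls can achieve. We also find the least number of controls for almost all edge lengths, and for all edge lengths on a large class of graphs.

We fix some notation. Let $\Omega$ be a compact connected metric graph with vertex set $V$, edge set $E\neq\emptyset$ and total length $L$. Loops and multiple edges are allowed, and $\beta=|E|-|V|+1$. The potential $q\in L^1(\Omega)$ is real. As in \cite{AEZ}, $\mH=L^2(\Omega)$, and $\mH^1_0$ consists of the continuous functions on $\Omega$ that are $H^1$ on each edge. The symbol $\pa$ denotes an outward derivative.

{\bf Problem 1.} Let $\Omega$ be the lasso, with edge $e_1=(0,l)$ attached at $x=0$ to the ring $e_r=(0,2a)$. The system of \cite{AEZ} is the wave equation with zero initial data and
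\begin{equation}\label{P1}
\begin{gathered}
\pa u_1(l,t)=f_1(t),\qquad u_r(0,t)-u_1(0,t)=f_2(t),\qquad u_r(2a,t)=u_1(0,t),\\
\pa u_1(0,t)+\pa u_r(0,t)+\pa u_r(2a,t)=0 .
\end{gathered}
\end{equation}

\begin{thm}\label{thm1}
Let $T>l+2a$. For every $(\phi_1,\phi_2)\in\mH^1_0\times\mH$ there is ${\bf f}=(f_1,f_2)\in L^2(0,T)\times H^1_0(0,T)$ such that the solution of Problem 1 satisfies $u^{\bf f}(\cdot,T)=\phi_1$, $u_t^{\bf f}(\cdot,T)=\phi_2$, and
$$\|f_1\|_{L^2(0,T)}+\|f_2\|_{H^1(0,T)}\leq C(q,a,l,T)\,(\|\phi_1\|_{\mH^1_0}+\|\phi_2\|_{\mH}).$$
If $T\leq l+2a$, then for every $q$ some state $(\phi_1,\phi_2)$ cannot be reached.
\end{thm}

{\bf Problem 2.} Now let $\Omega$ be arbitrary. A {\it direction} $h$ at a point $x\in\Omega$ is one of the ways to leave $x$. There are $\deg x$ directions at a vertex and two at any other point. We write $u_h$ and $\pa_hu$ for the one-sided value and the outward derivative along $h$. A {\it controller} is a finite sum, with real coefficients, of one of the two types
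$$b(\f)=\sum_x\alpha(x)\f(x)\quad\mbox{(Neumann)},\qquad b(\f)=\sum_h\gamma(h)\pa_h\f\quad\mbox{(Dirichlet)}.$$
We put $\gamma=0$ in the first case and $\alpha=0$ in the second. A controller is {\it elementary} if the sum has one term. Given controllers ${\bf b}=(b_1,\dots,b_m)$, we consider the wave equation away from the vertices and control points, with zero initial data. At each such point $x$ we require
\begin{equation}\label{P2}
\sum_{h\ {\rm at}\ x}\pa_hu=-\sum_{j=1}^m\alpha_j(x)f_j(t),\qquad
u_h-\sum_{j=1}^m\gamma_j(h)f_j(t)\ \mbox{ is the same for all $h$ at $x$}.
\end{equation}
Thus each scalar control $f_j$ drives either finitely many point forces or finitely many jumps. Where no control acts, (\ref{P2}) is the Kirchhoff--Neumann (KN) condition; at a boundary vertex this is the Neumann condition. The control space $\mF_T$ is defined by $f_j\in L^2(0,T)$ for Neumann controllers and $f_j\in H^1_0(0,T)$ for Dirichlet controllers. Problem 1 is the case $b_1(\f)=-\f_1(l)$, $b_2(\f)=\f_r'(0)$.

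We say that ${\bf b}$ gives {\it exact controllability in time} $T$ if ${\bf f}\mapsto(u^{\bf f},u^{\bf f}_t)(\cdot,T)$ maps $\mF_T$ onto $X:=\mH^1_0\times\mH$. An estimate like that of Theorem \ref{thm1} then follows from the open mapping theorem. Let $m_0=m_0(\Omega,q)$ be the least number of controllers that give exact controllability in some time.

A {\it bridge} is an edge that lies on no cycle. The components left after deleting all bridges are the vertices of a tree whose edges are the bridges. Let $p$ be the number of leaves of this tree, and put $p=2$ if there is no bridge.

\begin{thm}\label{thm2}
A) There are $p-1$ elementary Neumann controllers and $\beta$ elementary Dirichlet controllers, located at vertices, that give exact controllability in every time $T>2L$. They do not depend on the edge lengths or on $q$.

B) One always has $\beta+1\leq m_0\leq\beta+p-1$. If $p=2$, or if the edge lengths are linearly independent over $\mathbb Q$, then $m_0=\beta+p-1$ for every $q$.
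\end{thm}

Our main result is the following. It needs no assumption on the edge lengths.

\begin{thm}\label{thm3}
Let $m\geq1$ and $T>0$. There exist $m$ controllers that give exact controllability in time $T$ if and only if
$$m\geq m_0\qquad\mbox{and}\qquad T>\frac{2L}{m}.$$
\end{thm}

The controllers in Theorem \ref{thm3} depend on $T$, $q$ and the lengths. In general they cannot be elementary (Section \ref{elem}). On the lasso, Theorem \ref{thm1} shows that the elementary pair of \cite{AEZ} is as fast as any pair of controllers. When $p\geq3$ and the lengths are rationally dependent, we only bound $m_0$.

The number $\beta+p-1$ is the maximal eigenvalue multiplicity found by Kac and Pivovarchik \cite{KP}, and multiplicity is a familiar obstruction to controllability. The scheme of \cite{AZ2}, as presented in \cite{AE}, uses $\beta-1+n$ controllers, where $n$ counts the sources and sinks of the orientation. For many graphs, such as trees and the lasso, a good orientation gives $n=p$. This is not always so. On a bouquet of $k$ loops every loop contains a source or a sink in its interior, so that scheme needs at least $2k-1$ controllers, whereas $m_0=k+1$. As for the time, the inequality $mT\geq2L$ is what the density of the spectrum suggests (cf.\ \cite{AI}). The new points are that every larger time is attained and that the critical time never is.

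The key step toward Theorem \ref{thm3} is a procedure that shortens the observation time. If $mT>2L$, the $m$ observations satisfy a difference equation of span less than $T$, so one of them is needed only on a shorter interval. We then recombine the observations to share this gain among all of them, and repeat.

Section \ref{s2} represents solutions with $q=0$ by travelling waves. Section \ref{s3} proves the observability estimates. In Section \ref{s4} we restore the potential and obtain the positive parts of the three theorems. The negative parts are proved in Section \ref{s5}. Functions are complex valued; real states are reached by the real parts of the controls.

\section{Solution representations}\label{s2}

\subsection{Representation of free waves}

Each edge gives two oriented edges $d,\bar d$ of length $\ell_d$, so $\sum_d\ell_d=2L$. Let $S$ be the bond scattering matrix \cite{BK}. Thus $S_{dd'}=2/\deg x-\delta_{\bar d d'}$ if $d'$ ends at the vertex $x$ where $d$ begins, and $S_{dd'}=0$ otherwise. This matrix is orthogonal. A {\it free wave} is a family $z=(z_d)$ of arbitrary functions $\bR\to\bC$ such that
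\begin{equation}\label{rec}
z_d(t)=\sum_{d'}S_{dd'}\,z_{d'}(t-\ell_{d'})\qquad\mbox{for all }t\in\bR .
\end{equation}
At distance $s$ from the beginning of $d$ we put
\begin{equation}\label{vs}
v=z_d(t-s)+z_{\bar d}(t+s-\ell_d),\qquad \sigma=-z_d(t-s)+z_{\bar d}(t+s-\ell_d).
\end{equation}
These play the roles of $u_t$ and $u_x$: for smooth $z$ we have $v_t=\sigma_s$ and $\sigma_t=v_s$. Reversing $d$ preserves $v$ and changes the sign of $\sigma$. We write $\sigma_h$ for the value of $\sigma$ in the direction $h$. Equation (\ref{rec}) says exactly that, at every vertex, $v$ is continuous and $\sum_h\sigma_h=0$.

The {\it initial state} of $z$ is $z^0_d=z_d\,{\bf 1}_{[-\ell_d,0)}$. Solving (\ref{rec}) forward and backward in steps of length $\min\ell_d$, we see that $z^0$ can be prescribed arbitrarily and determines $z$. We say that $z$ has finite energy if $z^0\in Z:=\bigoplus_dL^2(-\ell_d,0)$. Since $S$ is orthogonal,
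$$\|z\|^2=\sum_d\int_{t-\ell_d}^t|z_d(s)|^2ds$$
is then independent of $t$.

The functions $\hat z_d=z_d{\bf 1}_{[-\ell_d,\infty)}$ satisfy $\hat z_d(t)=z_d^0(t)+\sum_{d'}S_{dd'}\hat z_{d'}(t-\ell_{d'})$. Iterating, we find for each $T$ a finite set $F\subset\bR$ and real constants $c_{dd'g}$ such that every free wave satisfies
\begin{equation}\label{fold}
z_d(t)=\sum_{d'}\sum_{g\in F}c_{dd'g}\,z^0_{d'}(t-g),\qquad -\ell_d\leq t\leq T .
\end{equation}

\subsection{Representation of outputs}

The {\it output} of a controller is
$$y(t)=\sum_x\alpha(x)v(x,t)\quad\mbox{(Neumann)},\qquad y(t)=\sum_h\gamma(h)\sigma_h(t)\quad\mbox{(Dirichlet)}.$$
We write $y[z]$ to show the dependence on $z$. By (\ref{vs}) and (\ref{fold}), the outputs of ${\bf b}$ have the form
\begin{equation}\label{out}
y_j[z](t)=\sum_d\sum_{g\in F}c_{jdg}\,z_d^0(t-g),\qquad 0\leq t\leq T .
\end{equation}
This defines a bounded operator $O_T:Z\to L^2(0,T)^m$. We call ${\bf b}$ {\it observable in time} $T$ if $\|z\|\leq C\|O_Tz^0\|$ for all $z^0\in Z$. By conservation of energy, $(0,T)$ may be replaced here by any interval of length $T$.

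A {\it signal} is a finite sum $y[z](t)=\sum_ic_iz_{d_i}(t+s_i)$ with real $c_i,s_i$. Two signals are identified if they agree on all free waves. The time reversal $\check z_d(t)=z_{\bar d}(-t-\ell_d)$ replaces $(v,\sigma)(t)$ by $(v,-\sigma)(-t)$, and so it preserves free waves. A signal has {\it parity} $\ep=\pm1$ if $y[\check z](t)=\ep\,y[z](-t)$ for all $z$ and $t$.

\begin{lemma}\label{sig}
The signals of parity $+1$ are the outputs of Neumann controllers, and those of parity $-1$ are the outputs of Dirichlet controllers. If $y$ has parity $\ep$, $\tau\in\bR$ and $\eta=\pm1$, then $y(t+\tau)+\eta\,y(t-\tau)$ has parity $\ep\eta$.
\end{lemma}
Proof: Outputs clearly are signals of the stated parities. Conversely, take any signal. Apply (\ref{rec}) to the terms with $s_i>0$, and apply the inverse relation $z_{d'}(t-\ell_{d'})=\sum_dS_{dd'}z_d(t)$ to those with $s_i<-\ell_{d_i}$. After finitely many steps $-\ell_{d_i}\leq s_i\leq0$ in every term. By (\ref{vs}), each $z_{d_i}(t+s_i)$ is then $(v\pm\sigma_h)/2$ at some point of $\Omega$, at time $t$. So the signal is a Neumann output plus a Dirichlet output. If it has a parity, the summand of the other parity vanishes on all free waves. The last assertion follows by substitution. $\Box$

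\section{Proofs of observability}\label{s3}

\subsection{The lasso}

\begin{prop}\label{lasso}
The controllers of Problem 1 are observable in time $L=l+2a$.
\end{prop}
Proof: Using the Neumann condition at $x=l$, we write a free wave as
\begin{align*}
v&=P(t+l-x)+P(t-l+x),&\sigma&=-P(t+l-x)+P(t-l+x)&&\mbox{on }e_1,\\
v&=A(t-x)+B(t+x),&\sigma&=-A(t-x)+B(t+x)&&\mbox{on }e_r.
\end{align*}
Its initial state consists of $P$ on $(-l,l)$, $A$ on $(-2a,0)$ and $B$ on $(0,2a)$. The outputs are $y_1=-2P$ and $y_2=B-A$. Call a function {\it known} on an interval if its $L^2$ norm there is at most $C\|O_Lz^0\|$. Thus $P$ and $y_2$ are known on $(0,L)$.

The conditions at the interior vertex are
\begin{gather}
A(t)+B(t)=A(t-2a)+B(t+2a)=P(t+l)+P(t-l),\label{cont}\\
y_2(t)+A(t-2a)-B(t+2a)+P(t-l)-P(t+l)=0.\nonumber
\end{gather}
They imply
\begin{equation}\label{AB}
A(t-2a)=P(t+l)-\tfrac12y_2(t),\qquad B(t+2a)=P(t-l)+\tfrac12y_2(t).
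\end{equation}
The first identity, for $0<t<2a$, shows that $A$ is known on $(-2a,0)$. The second, for $l<t<L$, shows that $B$ is known on $(L,L+2a)$.

Let $G=A$ on $(-2a,L)$ and $G=B$ on $(L,L+2a)$. Since $B=A+y_2$, the first equality in (\ref{cont}) becomes
\begin{equation}\label{dd}
G(t-2a)-2G(t)+G(t+2a)=y_2(t)-y_2(t+2a){\bf 1}_{(0,l)}(t)\quad\mbox{for a.e. }t\in(0,L).
\end{equation}
The right side is known. For almost every $s\in(-2a,0)$, consider the points $s,s+2a,\dots,s+2na$, where the last one lies in $(L,L+2a)$. On these points (\ref{dd}) is a discrete Dirichlet problem with known end values. Its matrix is invertible, and $n\leq L/(2a)+2$. Hence $G$ is known on $(-2a,L+2a)$.

It follows that $B$ is known on $(0,L+2a)$. Finally, the second identity in (\ref{AB}), for $0<t<l$, shows that $P$ is known on $(-l,0)$. So the whole initial state is known. $\Box$

\subsection{Placing controllers on a general graph}

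We propagate information from edge to edge, as is customary on trees \cite{DZ}. The rule resembles zero forcing on discrete graphs \cite{AIM}. The task is to find an order of the edges that uses few observations.

\begin{lemma}\label{order}
One can choose $p-1$ vertices and $\beta$ directions at vertices, called active, and number the edges $e_1,\dots,e_{|E|}$, so that each $e_k$ has an end, with vertex $x_k$ and direction $h_k$, for which

a) $x_k$ is active or is an endpoint of an earlier edge;

b) $h_k$ is active, or all other directions at $x_k$ belong to earlier edges.
\end{lemma}
Proof: If there are bridges, choose one vertex in each of the $p$ leaf components. Call one of them $w$ and make the others active. If there is no bridge, choose any $w$ and any one active vertex.

We delete edges one at a time, and number them in the order of deletion. A vertex is {\it marked} if it is active or is an endpoint of a deleted edge. The remaining graph $\Gamma$ will always be connected and contain $w$. The {\it far side} of a bridge $e$ of $\Gamma$ is the component of $\Gamma-e$ that does not contain $w$. We maintain the property
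\begin{center}
$(*)$\quad $\Gamma$ has a marked vertex, and so does the far side of each of its bridges.
\end{center}
It holds initially, because each far side contains a leaf component.

Suppose $\Gamma$ still has an edge. If $\Gamma$ has no bridge, put $\Gamma'=\Gamma$. Otherwise let $\Gamma'$ be a far side that is minimal under inclusion. In both cases $\Gamma'$ is connected, has no bridge, and contains a marked vertex $x$.

{\bf Case 1: $\Gamma'$ has an edge.} Then some edge $e$ at $x$ lies on a cycle of $\Gamma$. Make a direction of $e$ at $x$ active and delete $e$. Each old bridge splits the vertices as before. Each new bridge separates the two endpoints of $e$, and both are now marked. So $(*)$ persists.

{\bf Case 2: $\Gamma'=\{x\}$.} Then $x\neq w$ and $x$ has degree one in $\Gamma$. Delete $x$ and its edge. The neighbour of $x$ is now marked, and it belongs to every remaining far side that contained $x$. So $(*)$ persists.

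In both cases a) and b) hold at $x$. Case 1 lowers the number of independent cycles by one, and Case 2 preserves it. Hence Case 1 occurs exactly $\beta$ times. $\Box$

\begin{prop}\label{few}
Place elementary Neumann controllers at the active vertices and elementary Dirichlet controllers at the active directions, all with coefficient one. This family ${\bf b}$ is observable in time $2L$. Moreover, for any $q$,
\begin{equation}\label{UC}
\mbox{no KN eigenfunction $\f$ of $-d^2/dx^2+q$ satisfies }b_1(\f)=\dots=b_m(\f)=0 .
\end{equation}
\end{prop}
Proof: Let $\ell_k$ be the length of $e_k$, $L_k=\ell_1+\dots+\ell_k$, $L_0=0$, and $I_k=(L_k,2L-L_k)$. Now ``known'' means bounded in $L^2$ by $C\|O_{2L}z^0\|$. We show by induction that $v$ and $\sigma$ at both ends of $e_k$ are known on $I_k$.

By a), b), the vertex conditions and the induction hypothesis, $v(x_k,\cdot)$ and $\sigma_{h_k}$ are known on $I_{k-1}$. Let $d$ be $e_k$ oriented along $h_k$. By (\ref{vs}), $z_d(t)$ and $z_{\bar d}(t-\ell_k)$ are known for $t\in I_{k-1}$. This gives $v$ and $\sigma$ at the other end on $I_k$, and completes the induction. It also gives $z_d$ and $z_{\bar d}$ on $(L-\ell_k,L)$, because $(L-\ell_k,L+\ell_k)\subset I_{k-1}$. Summing over $k$, we bound the energy at time $L$.

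If an eigenfunction $\f$ is annihilated by all $b_j$, the same induction gives $\f(x_k)=\pa_{h_k}\f=0$, and hence $\f=0$ on $e_k$, for every $k$. This proves (\ref{UC}). $\Box$

\subsection{Shortening the observation time}

\begin{prop}\label{short}
Suppose that $(b_1,\dots,b_m)$ is observable in some time, and let $T>2L/m$. Then there is a family $(b_1',\dots,b_m')$, with $b_j'$ of the same type as $b_j$, that is observable in time $T$.
\end{prop}

We need to observe different outputs on different intervals. Write $\|y\|_R=\|y\|_{L^2(-R,R)}$. We say that outputs $y_1,\dots,y_m$ are observable with {\it radii} $R_1,\dots,R_m>0$ if
\begin{equation}\label{rad}
\|z\|\leq C_0\sum_{j=1}^m\|y_j[z]\|_{R_j}
\end{equation}
for all free waves of finite energy. Let $\ep_j$ be the parity of $y_j$.

The next proof adapts the F\o lner set count that is used to prove the Ore condition in group rings, an argument that goes back to Tamari \cite{Ta}.

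\begin{lemma}\label{rel}
Let $y_1,\dots,y_m$ be any outputs and let $r>L/m$. There are finitely supported functions $c_j:[-r,r]\to\bC$, not all zero, with $|c_j(-s)|=|c_j(s)|$, such that every free wave satisfies
\begin{equation}\label{relation}
\sum_{j=1}^m\sum_sc_j(s)\,y_j[z](t+s)=0,\qquad t\in\bR .
\end{equation}
\end{lemma}
Proof: Let $F$ be as in (\ref{out}) with $T=2r$. The additive group generated by $F$ is isomorphic to some $\mathbb Z^k$. If $Q$ is a large cube in this group, then $|Q-F|/|Q|$ is as close to $1$ as we wish; here $Q-F$ is the set of differences. Fix $Q$ with $2mr|Q|>2L|Q-F|$. For $\theta\in\bR$ put
$$n_1(\theta)=m\,\big|(\theta+Q)\cap[0,2r]\big|,\qquad n_2(\theta)=\sum_d\big|(\theta+Q-F)\cap[-\ell_d,0)\big| .$$
Their integrals over $\bR$ are $2mr|Q|$ and $2L|Q-F|$. Hence $n_1(\theta)>n_2(\theta)$ for some $\theta$.

On the space of all free waves, consider the $n_1(\theta)$ linear functionals $z\mapsto y_j[z](t)$ with $t\in(\theta+Q)\cap[0,2r]$. By (\ref{out}), they lie in the span of the $n_2(\theta)$ functionals $z\mapsto z_d(t')$ with $t'\in(\theta+Q-F)\cap[-\ell_d,0)$. So they are linearly dependent. Time translates of free waves are free waves, and we obtain a nontrivial relation (\ref{relation}) with supports in $[-r,r]$.

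Applying this relation to $\check z$ at time $-t$, we see that $\tilde c_j(s)=\ep_jc_j(-s)$ also satisfies (\ref{relation}). One of $c+\tilde c$ and $c-\tilde c$ is nonzero, and both have the required symmetry. $\Box$

\begin{lemma}\label{one}
Let $R>r>L/m$, and let $y_1,\dots,y_m$ be observable with radii $R,\dots,R$. Then one of these radii can be replaced by $r$.
\end{lemma}
Proof: Take the relation of Lemma \ref{rel}. Let $\rho\in[0,r]$ be the largest point in the supports of the $c_j$, and choose $k$ with $c_k(\rho)\neq0$. By symmetry, all supports lie in $[-\rho,\rho]$ and $c_k(-\rho)\neq0$.

Solving (\ref{relation}) for the term with $c_k(\rho)$, we write $y_k(t)$ as a finite linear combination of
$$y_k(t-s),\quad \kappa\leq s\leq2\rho,\qquad\mbox{and}\qquad y_j(t-s),\quad j\neq k,\quad 0\leq s\leq 2\rho,$$
for some $\kappa>0$. If $r<t<R$, all these arguments lie in $(-r,R)$. Advancing in finitely many steps of length at most $\kappa$, we get
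$$\|y_k\|_{L^2(r,R)}\leq C\Big(\|y_k\|_r+\sum_{j\neq k}\|y_j\|_R\Big).$$
Solving for the term with $c_k(-\rho)$ gives the same bound on $(-R,-r)$. $\Box$

\medskip

The next lemma moves observation time from one output to another. It is in the spirit of the balancing of controllability indices in finite dimensions, cf.\ \cite{Ro}.

\begin{lemma}\label{move}
Let $y_1,\dots,y_m$ be observable with radii $R_1,\dots,R_m$. Let $\delta>0$ satisfy $R_2+\delta\leq R_1-\delta$. Then $y_2$ can be replaced by an output of the same type so that the new family is observable with radii $R_1-\delta,\,R_2+\delta,\,R_3,\dots,R_m$.
\end{lemma}
Proof: Put $\tau=R_1-R_2-\delta$, so that $\tau\geq\delta$. For $K\geq1$ define
\begin{equation}\label{new}
\tilde y_2(t)=y_2(t)+K\big(y_1(t+\tau)+\ep_1\ep_2\,y_1(t-\tau)\big).
\end{equation}
By Lemma \ref{sig}, this is an output of the same type as $y_2$. Let
$$N=\|y_1\|_{R_1-\delta}+\|\tilde y_2\|_{R_2+\delta}+\sum_{j\geq3}\|y_j\|_{R_j}.$$
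If $|t|<R_2$, then $|t\pm\tau|<R_1-\delta$. So (\ref{new}) gives $\|y_2\|_{R_2}\leq(1+2K)N$.

As $t$ runs over $(R_2,R_2+\delta)$, the point $t+\tau$ runs over $(R_1-\delta,R_1)$, while $|t-\tau|<R_1-\delta$. Solving (\ref{new}) for $y_1(t+\tau)$, we find
$$\|y_1\|_{L^2(R_1-\delta,R_1)}\leq N+K^{-1}\big(N+\|y_2\|_{R_2+\delta}\big).$$
The same bound holds on $(-R_1,-R_1+\delta)$. Now $\|y_2\|_{R_2+\delta}\leq C_1\|z\|$, where $C_1$ does not depend on $K$. Hence $\|y_1\|_{R_1}\leq5N+2C_1K^{-1}\|z\|$, and (\ref{rad}) yields
$$\|z\|\leq C_0(7+2K)N+2C_0C_1K^{-1}\|z\| .$$
It remains to take $K\geq4C_0C_1$. $\Box$

\medskip

Proof of Proposition \ref{short}: Fix $r$ with $L/m<r<T/2$. The given outputs are observable with all radii equal to some $R>r$. By Lemma \ref{one}, one radius can be lowered to $r$. Put $\delta=(R-r)/m$. Using Lemma \ref{move}, transfer $\delta$ to this output from each of the other $m-1$ outputs in turn. The hypothesis of that lemma holds each time, since $r+i\delta\leq R-\delta$ for $i\leq m-1$. We obtain outputs of the original types that are observable with all radii equal to
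$$R-\delta=r+(1-1/m)(R-r).$$
After finitely many repetitions the common radius is at most $T/2$. $\Box$

\section{Exact controllability via observability}\label{s4}

\subsection{Spectral preliminaries}

The operator $-d^2/dx^2+q$ with KN conditions is self-adjoint, with form domain $\mH^1_0$ and discrete spectrum. Let $\lambda_n$ be its eigenvalues and $\f_n$ real orthonormal eigenfunctions. The squared norm of $(\sum a_n\f_n,\sum a_n'\f_n)$ in $X$ is equivalent to $\sum\big((1+|\lambda_n|)|a_n|^2+|a_n'|^2\big)$. The finitely many $\lambda_n<1$ do not affect the estimates below. For the others we write $\lambda_n=\omega_n^2$ with $\omega_n\geq1$. We need the standard bounds
\begin{equation}\label{spec}
\|\f_n\|_\infty\leq C,\qquad\|\f_n'\|_\infty\leq C\omega_n,\qquad
\sum_n\Big|\int_0^Tf(t)e^{\pm i\omega_nt}dt\Big|^2\leq C_T\|f\|^2_{L^2(0,T)} .
\end{equation}
For the first two, note that $\mathcal E=(\f_n')^2+\omega_n^2\f_n^2$ satisfies $|\mathcal E'|\leq|q|\mathcal E$ on each edge, and $\int_\Omega\mathcal E\leq C\omega_n^2$. For the third, imposing Dirichlet conditions at all vertices changes the eigenvalue counting function by at most $|V|$. By the Sturm--Liouville asymptotics on each edge, the number of $\omega_n$ in an interval of length one is therefore bounded, and the Plancherel--P\'olya inequality applies.

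By Green's formula and (\ref{P2}), the coefficients of a regular solution $u=\sum a_n(t)\f_n$ satisfy
\begin{equation}\label{an}
a_n''+\lambda_na_n=\sum_jb_j(\f_n)f_j(t),\qquad a_n(0)=a_n'(0)=0 .
\end{equation}
As in \cite{AEZ}, this series represents the solution for all ${\bf f}\in\mF_T$. Solve (\ref{an}) by variation of parameters, and integrate by parts once in the Dirichlet terms, where $f_j(0)=f_j(T)=0$. Then (\ref{spec}) shows that
$$\Phi^q_T:\mF_T\to X,\qquad \Phi_T^q{\bf f}=(u^{\bf f},u^{\bf f}_t)(\cdot,T),$$
is bounded.

\subsection{Comparison with free waves}

Orient each edge and define three operators.
\begin{itemize}
\item $J:X\to\mH^2$ is given by $J(\phi_1,\phi_2)=(\phi_2,\phi_1')$. Its kernel is spanned by $(1,0)$. Its range consists of the pairs whose second component has zero integral around every cycle. So $J$ is Fredholm of index $1-\beta$.
\item $D:\mF_T\to L^2(0,T)^m$ is given by $(D{\bf f})_j=f_j$ for Neumann and $(D{\bf f})_j=-f_j'$ for Dirichlet controllers. It is Fredholm of index $-m_D$, where $m_D$ is the number of Dirichlet controllers.
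\item $W:Z\to\mH^2$ is the isomorphism $z^0\mapsto(v,\sigma)(\cdot,T)$.
\end{itemize}

\begin{lemma}\label{comp}
The operator $\Phi^q_T-\Phi^0_T$ is compact, and
\begin{equation}\label{dual}
W^*J\,\Phi^0_T=O_T^*D .
\end{equation}
\end{lemma}
Proof: By density we may take $f_j\in C_0^\infty(0,T)$. For $q=0$, d'Alembert's formula, applied in successive time steps, gives a solution $u^0$ that is smooth on each segment between vertices and control points. For a smooth free wave, integration by parts and (\ref{P2}) give
$$\frac d{dt}\int_\Omega(u^0_tv+u^0_x\sigma)\,dx=-\sum_h\big(v\,\pa_hu^0+\sigma_h\,\pa_tu^0_h\big)=\sum_j(D{\bf f})_j\,y_j .$$
Here $u_x^0$ is taken on each segment, and $h$ runs over the ends of the segments. After integration over $(0,t)$, the identity extends to all waves of finite energy by mollification in time. For $t=T$ it is (\ref{dual}).

Since $(v,\sigma)(\cdot,t)$ is arbitrary in $\mH^2$, we also get $\|u^0_t(\cdot,t)\|_{\mH}+\|u^0_x(\cdot,t)\|_{\mH}\leq C\|{\bf f}\|$ for $0\leq t\leq T$. On a segment, $\|\psi\|_\infty^2\leq C\|\psi\|_{L^2}\|\psi\|_{H^1}$. Hence the functions $u^0$ with $\|{\bf f}\|\leq1$ are uniformly bounded and uniformly H\"older continuous in $(x,t)$ on each segment. By the Arzel\`a--Ascoli theorem they form a precompact set in the supremum norm.

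By Green's formula, the coefficients of $u^0$ in the basis $\f_n$ satisfy (\ref{an}) with the extra term $\int_\Omega q(x)\f_n(x)u^0(x,t)\,dx$ on the right. Subtracting, and using Minkowski's inequality and (\ref{spec}), we obtain
$$\|(\Phi^q_T-\Phi^0_T){\bf f}\|_X\leq C\int_\Omega|q(x)|\,\|u^0(x,\cdot)\|_{L^2(0,T)}\,dx\leq C'\sup|u^0| .$$
Compactness follows. $\Box$

\medskip

Let $M_\xi$ denote multiplication by $e^{i\xi t}$. Part B below is a compactness--uniqueness argument of the kind used in \cite{BLR}, \cite{DO}.

\begin{prop}\label{red}
A) If ${\bf b}$ gives exact controllability in time $T$, then ${\bf b}$ is observable in time $T$ and (\ref{UC}) holds.

B) If ${\bf b}$ is observable in time $T_0$ and (\ref{UC}) holds, then ${\bf b}$ gives exact controllability in every time $T>T_0$.
\end{prop}
Proof: If the range of a bounded operator has finite codimension, then it is closed, and this property survives compact perturbations. By Lemma \ref{comp}, $\Phi_T^q$ has this property if and only if $O_T^*$ does.

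A) It follows that $O_T$ has closed range and finite-dimensional kernel. So
$$\|z^0\|\leq C\|O_Tz^0\|+\|\Pi_0z^0\|,$$
where $\Pi_0$ is the orthogonal projection onto the kernel. By Dirichlet's approximation theorem there are $\xi_k\to\infty$ with $e^{i\xi_kg}\to1$ for all $g\in F$. Apply the inequality to $M_{\xi_k}z^0$. These states tend weakly to zero, so the last term tends to zero. By (\ref{out}), $\|O_TM_{\xi_k}z^0\|\to\|O_Tz^0\|$. This proves observability. If an eigenfunction $\f$ violated (\ref{UC}), then (\ref{an}) would give $\int_\Omega u^{\bf f}(x,T)\f(x)\,dx=0$ for all ${\bf f}$.

B) For $t\geq T_0$ the range $\mathcal R_t$ of $\Phi^q_t$ is closed and has finite codimension. Let $U(s)$ be the group on $X$ of the uncontrolled equation. Extending controls by zero, at the beginning or at the end, gives
$$\mathcal R_t\subset\mathcal R_{t+s},\qquad U(s)\mathcal R_t\subset\mathcal R_{t+s},\qquad s\geq0 .$$
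The codimension is a nonincreasing integer, so $\mathcal R_t$ equals a fixed space $\mathcal R$ on some interval $[T_1,T_2]\subset[T_0,T]$ with $T_1<T_2$. Then $U(s)\mathcal R\subset\mathcal R$ for small $s\geq0$, and hence for all $s\geq0$.

Suppose $\mathcal R\neq X$. Then $U$ induces a continuous semigroup on the finite-dimensional space $X/\mathcal R$. So there are $\mu\in\bC$ and a continuous functional $\Lambda\neq0$, vanishing on $\mathcal R$, with $\Lambda U(s)=e^{\mu s}\Lambda$. Put $c_n=\Lambda(0,\f_n)$. Differentiating at $s=0$ on the vectors $(0,\f_n)$ and $(\f_n,0)$, we get
$$\Lambda(\f_n,0)=\mu c_n,\qquad(\lambda_n+\mu^2)c_n=0 .$$
Thus $\f=\sum c_n\f_n$ is a nonzero finite sum and is an eigenfunction. By (\ref{an}),
$$0=\Lambda\Phi^q_{T_1}{\bf f}=\sum_nc_n\big(a_n'(T_1)+\mu a_n(T_1)\big)=\sum_jb_j(\f)\int_0^{T_1}e^{\mu(T_1-t)}f_j(t)\,dt$$
for every ${\bf f}$. So all $b_j(\f)$ vanish, contrary to (\ref{UC}). Hence $\mathcal R_T=X$. $\Box$

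\subsection{Proofs of the positive parts of Theorems \ref{thm1}--\ref{thm3}}

For Theorem \ref{thm1}, suppose an eigenfunction satisfies $\f_1(l)=\f_r'(0)=0$. Since $\f_1'(l)=0$, it vanishes on $e_1$. Then $\f_r(0)=\f_r'(0)=0$, so it vanishes on the ring. Thus (\ref{UC}) holds, and Propositions \ref{lasso} and \ref{red}B give exact controllability for $T>l+2a$.

Theorem \ref{thm2}A, and with it the bound $m_0\leq\beta+p-1$, follows from Propositions \ref{few} and \ref{red}B.

For Theorem \ref{thm3}, let $m\geq m_0$ and $2L/m<T_0<T$. Adding arbitrary controllers to a minimal family, we get $m$ controllers ${\bf b}$ that give exact controllability in some time. By Proposition \ref{red}A, ${\bf b}$ is observable in that time and satisfies (\ref{UC}). Proposition \ref{short} provides a family ${\bf b}'$, of the same types, that is observable in time $T_0$.

For all small real $\nu$, the family ${\bf b}'+\nu{\bf b}$ is still observable in time $T_0$. View it as a linear map from a fixed eigenspace to $\bC^m$. Its Gram determinant is a polynomial in $\nu$. The leading coefficient is the Gram determinant of ${\bf b}$, which is nonzero by (\ref{UC}). So ${\bf b}'+\nu{\bf b}$ satisfies (\ref{UC}) for all but countably many $\nu$. Choose such a small $\nu$ and apply Proposition \ref{red}B. $\Box$

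\section{Non-controllability for fewer controls or shorter time}\label{s5}

In this section ${\bf b}=(b_1,\dots,b_m)$ gives exact controllability in time $T$ for some $q$. By Proposition \ref{red}A, it is observable in time $T$.

\subsection{Lower bounds for the number of controls}

Consider the free waves with $v=0$ and with $\sigma$ constant in time and along each edge. The only constraint is $\sum_h\sigma_h=0$ at the vertices, so they form a space of dimension $\beta$. On this space the Neumann outputs vanish and the Dirichlet outputs are constant. Observability therefore forces
\begin{equation}\label{mD}
m_D\geq\beta .
\end{equation}
The wave $v=1$, $\sigma=0$ shows that there is also a Neumann controller. Hence $m\geq\beta+1$, which settles Theorem \ref{thm2}B when $p=2$.

Now let $p\geq3$ and let the lengths $\ell_e$ be rationally independent. Each of the $p$ leaf components is joined by one bridge, which we call pendant, to a component that is not a leaf. Let $w_i$ be the end of this bridge in the $i$th leaf component. Orient the edges so that the pendant bridges point to the $w_i$. Give the pendant bridges the auxiliary length $\theta_e=\pi/2$, and all other edges the length $\theta_e=2\pi$. We construct an eigenvalue of high multiplicity on this auxiliary graph, cf.\ \cite{KP}.

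Take numbers $\kappa_e$, $e\in E$, whose incoming and outgoing sums agree at every vertex other than $w_1,\dots,w_p$. They form a space of dimension at least $|E|-|V|+p=\beta+p-1$. Let $k_i$ be the value of $\kappa$ on the $i$th pendant bridge. Define
$$\f(s)=\begin{cases}k_i\cos s+\kappa_e\sin s&\mbox{on an edge $e$ of the $i$th leaf component},\\ \kappa_e\sin s&\mbox{on any other edge }e.\end{cases}$$
This function is continuous, and its outward derivatives sum to zero at every vertex other than the $w_i$. The same holds at $w_i$. Indeed, the pendant bridge contributes $\cos(\pi/2)=0$ there, while each edge of the component contributes $\kappa_e$ at one end and $-\kappa_e$ at the other. So the total over all vertices of the component is zero.

Write $\f=\zeta_de^{-is}+\zeta_{\bar d}\,e^{i(s-\theta_d)}$ on $d$. By (\ref{vs}), the KN conditions say that $\zeta_de^{it}$ is a free wave on the auxiliary graph. Since $\f$ determines $\kappa$, the space
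$$\mathcal K=\Big\{\zeta\in\bC^{2|E|}:\ \zeta_d=\sum_{d'}S_{dd'}e^{-i\theta_{d'}}\zeta_{d'}\Big\}$$
has dimension at least $\beta+p-1$.

We return to the true lengths and suppose $m<\beta+p-1$. By Kronecker's theorem there are real $\xi_k$ with $e^{i\xi_k\ell_e}\to e^{i\theta_e}$ for all $e$. Substitute $\zeta_de^{i\xi_kt}$ for $z_d(t)$ in (\ref{vs}) and in the formula for $y_j$, reading $v$ at each vertex along a fixed edge. The result is $e^{i\xi_kt}$ times a linear form in $\zeta$. Choose a unit vector $\zeta^k\in\mathcal K$ on which these $m$ forms vanish.

Let $z^k$ be the free wave with initial state $\zeta^k_de^{i\xi_kt}$. The difference $z_d^k(t)-\zeta_d^ke^{i\xi_kt}$ has zero initial state and satisfies (\ref{rec}) up to an error that tends to zero uniformly in $t$. By finitely many steps of (\ref{rec}), it tends to zero uniformly on $[-\ell_d,T]$. So the outputs of $z^k$ tend to zero in $L^2(0,T)$, while $\|z^k\|^2\geq\min\ell_e$. This contradicts observability and completes the proof of Theorem \ref{thm2}. $\Box$

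\subsection{Lack of exact controllability for $mT\leq2L$}

We compare the domain and the target of $O_T$ by means of a trace, as in the index theory of almost periodic operators \cite{CDSS}.

\begin{lemma}\label{trace}
If ${\bf b}$ is observable in time $T$, then $mT\geq2L$. If $mT=2L$, then $O_T$ is invertible.
\end{lemma}
Proof: Consider finite sums $\bigoplus_kL^2(I_k)$ over bounded intervals, and operators between such spaces of the form
\begin{equation}\label{class}
(Kf)_k(t)=\sum_{k',g}a_{kk'g}(t)\,f_{k'}(t-g).
\end{equation}
The sum is finite, and $a_{kk'g}$ is bounded and vanishes unless $t$ and $t-g$ lie in the respective intervals. This class is closed under sums, products and adjoints. It contains $O_T$ by (\ref{out}).

Let $e_{k,\xi}$ equal $e^{i\xi t}$ in the $k$th summand and zero in the others. For an operator $K$ from a space to itself, put
$$\chi_K(\xi)=\sum_k\langle Ke_{k,\xi},e_{k,\xi}\rangle,\qquad\mbox{so that}\qquad|\chi_K(\xi)|\leq\|K\|\sum_k|I_k| .$$
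For (\ref{class}) we have $\chi_K(\xi)=\sum_{k,g}e^{-i\xi g}\int a_{kkg}$. So $\chi_K$ is Bohr almost periodic for every $K$ in the norm closure of the class. Let $\tr K$ be its mean value. This functional is norm continuous, and $\tr{\rm Id}=\sum|I_k|$. If $K,K'$ have the form (\ref{class}) and act in opposite directions between two spaces, then
$$\tr(KK')=\sum_{k,k',g}\int a_{kk'g}(t)\,a'_{k'k,-g}(t-g)\,dt=\tr(K'K).$$
By continuity this equality extends to norm limits.

By observability $O_T^*O_T$ is positive and invertible, and its inverse is a norm limit of polynomials in it. Therefore the orthogonal projection
$$\Pi={\rm Id}-O_T(O_T^*O_T)^{-1}O_T^*$$
onto the orthogonal complement of the range of $O_T$ lies in the closure of the class, and $\tr\Pi=mT-2L$. Since $\chi_\Pi(\xi)=\sum_k\|\Pi e_{k,\xi}\|^2\geq0$, we get $mT\geq2L$. A nonnegative almost periodic function with mean zero vanishes identically. So if $mT=2L$, then $\Pi e_{k,\xi}=0$ for all $k,\xi$. These vectors span a dense subspace, and hence $\Pi=0$. $\Box$

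\medskip

It remains to exclude $mT=2L$. In that case $O_T$ is invertible. By Lemma \ref{comp}, $\Phi^0_T$ and $\Phi^q_T$ are then Fredholm, and by (\ref{mD})
$$\operatorname{ind}\Phi_T^q=\operatorname{ind}D-\operatorname{ind}J=\beta-1-m_D\leq-1 .$$
An operator of negative index is not surjective. Thus exact controllability implies $mT>2L$. The condition $m\geq m_0$ is necessary by definition, so Theorem \ref{thm3} is proved. Taking $m=2$ and $L=l+2a$ completes the proof of Theorem \ref{thm1}. $\Box$

\subsection{Elementary controllers may need more time}\label{elem}

Let $\Omega$ be a bouquet of six loops, one of length $\ell$ and five of total length less than $\ell/6$. Then $m_0=7$ and $2L/7<\ell/3$. Suppose that seven elementary controllers give exact controllability in time $T$.

A constant $\sigma$ circulating around a short loop must be observed, so each short loop carries a Dirichlet controller. At most two controllers then act at interior points of the long loop. Hence that loop contains an open arc of length at least $\ell/3$ with no vertex and no control point. For any $T<\ell/3$, a sufficiently narrow pulse travels along this arc unobserved during $(0,T)$. So $T\geq\ell/3$, and Theorem \ref{thm3} would be false if only elementary controllers were allowed.

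\end{document}
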